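\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Haus}{Haus}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\exc}{exc}

\title{A K\=omura Theorem for Set-Valued Semigroups, with Sharp Branching Exponent, and the Necessity of the One-Sided Lipschitz Condition}
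\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reachable sets of a maximal monotone inclusion with a one-sided Lipschitz perturbation form a set-valued semigroup $S(t)$ that is $e^{Lt}$-Lipschitz for the Hausdorff distance. We prove a converse generation theorem. Let $S$ be any such semigroup on a closed convex subset of a separable Hilbert space, and suppose that the diameter of $S(t)x$ is $O(t^\alpha(1+\|x\|))$ for some $\alpha>1/2$. Then $S$ has a densely defined generator with everywhere defined Lipschitz resolvents, and the trajectories of $S$ are exactly the uniform limits of the implicit Euler scheme. The sets $S(t)x$ need not be compact or convex. The exponent is sharp: for $\alpha=1/2$ both inclusions fail, and distinct semigroups can have the same generator. For $\alpha=1$ the generator is necessarily one-sided Lipschitz. The single-valued case is K\=omura's theorem.
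\vskip 0.2cm
\noindent\textbf{Keywords:} Set-valued semigroup, Differential inclusion, One-sided Lipschitz condition, Monotone operator, Implicit Euler scheme.

\noindent\textbf{Mathematics Subject Classification:} 47H20, 34G25, 47H04, 47J35
\end{abstract}

\section{Introduction}

The theory of nonlinear semigroups in a Hilbert space $\HH$ rests on two converse statements. A maximal monotone operator $A$ generates a semigroup of contractions through $\dot x\in-Ax$. Conversely, by the theorem of K\=omura \cite{Ko} and the work of Crandall and Pazy \cite{CP}, every continuous semigroup of contractions on a closed convex set arises in this way (see \cite[Chapter IV]{Br}). The second statement recovers a differential inclusion from a metric estimate, and shows that maximal monotonicity is the right hypothesis.

Controls and uncertainty lead to inclusions of the form
\begin{equation}\label{eq:AF}
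\dot x(t)\in-Ax(t)+F(x(t)).
\end{equation}
The counterpart of monotonicity for $F$ is Donchev's one-sided Lipschitz (OSL) condition (see \cite{DF}):
\begin{equation}\label{eq:OSL}
\forall x,y\in D(F)\quad\forall v\in F(x)\quad\exists w\in F(y):\qquad \la v-w,x-y\ra\le L\|x-y\|^2 .
\end{equation}
It gives existence of solutions with no compactness assumption \cite{DDK}. Jourani and Torres-Valdebenito \cite{JT} recently extended this theory to time-dependent operators, Volterra terms and nonlocal initial conditions; see also \cite{JNV}. Their fixed-point argument depends on the Lipschitz continuity of the solution set in the initial state. For the closed reachable sets $S(t)x$ of \eqref{eq:AF}, it reads
\begin{equation}\label{eq:Lip}
\Haus(S(t)x,S(t)y)\le e^{Lt}\|x-y\| .
\end{equation}
This is the set-valued form of the first statement above.

The purpose of this paper is to prove the set-valued form of the second. Given only a semigroup satisfying \eqref{eq:Lip}, is there a differential inclusion behind it? The answer depends on how fast trajectories branch. If $\diam S(t)x\le Mt^\alpha(1+\|x\|)$ with $\alpha>1/2$, then there is a densely defined generator $G$, its resolvents are everywhere defined and Lipschitz, and the trajectories of $S$ are exactly the mild solutions of $\dot x\in Gx$ (Theorem \ref{thm:main}). For $\alpha=1/2$ the last assertion is false in both directions. For $\alpha=1$, which includes \eqref{eq:AF}, the generator must satisfy \eqref{eq:OSL}. In particular, the hypotheses placed on $F$ in \cite{JT} describe exactly the semigroups that move at finite speed (Corollary \ref{cor:bij}). The range $1/2<\alpha<1$ contains dynamics that cannot be written as \eqref{eq:AF}, such as the $p$-Laplacian with an uncertain boundary flux.

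Set-valued dynamical systems and their relation to differential inclusions go back at least to Roxin \cite{Ro}. Frankowska \cite{Fr} studied infinitesimal generators of reachable maps, and Wolenski \cite{Wo} proved an exponential formula for Lipschitz inclusions in $\mathbb R^n$. For a given OSL map, resolvents and the implicit Euler scheme were studied by Beyn and Rieger \cite{BR} in finite dimension. Rieger and Weth \cite{RW} obtained Lipschitz inverses in Hilbert space under a weak continuity assumption, and semilinear parabolic inclusions are treated in \cite{BER}. These works start from an inclusion. We know of no earlier theorem that constructs the generator of an abstract set-valued semigroup in infinite dimension.

K\=omura's argument shows that the resolvents of difference quotients form a Cauchy family. Here they are noncompact sets, and no single-valued Lipschitz selections are given. We replace that argument by a lemma that merges a cloud of nearby points of a graph into one point, and we apply it at all dyadic scales. Mild solutions are then shown to be trajectories by a covariance estimate for a Poisson clock. For the opposite inclusion, the dyadic construction is repeated in a space of functions of time. Each step leads to the series $\sum_k2^{-k(\alpha-1/2)}$. The proofs borrow B\'enilan's integral inequalities \cite{Be}, Poisson randomization as in \cite{Ch}, Howland's evolution semigroup \cite{Ho}, elliptic regularization \cite{Li}, and the use of a scalar product adapted to the problem, as in \cite{RW}.

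\paragraph{Organization of the paper:} Section 2 develops the tools on Abel means. Section 3 contains the assumptions and the definition of the generator. The main theorem is stated and proved in Section 4. Section 5 identifies the generator of \eqref{eq:AF} and gives examples, including those that prove sharpness. Section 6 concludes, and the Appendix constructs the trajectories.

\section{Preliminaries}

All Hilbert spaces are real and separable. The excess of a set $Y$ over a set $Y'$ is $\exc(Y,Y'):=\sup_{y\in Y}d(y,Y')$, and $\Haus(Y,Y')$ is the larger of the two excesses. For a random vector $W$ we write $\|W\|_2:=(\E\|W\|^2)^{1/2}$. The letter $c$ denotes a constant that may change from line to line.

\paragraph{Selections and Fixed Points:} By the Jankov--von Neumann theorem \cite[Theorem 18.1]{Ke}, a Borel subset of a product of Polish spaces with nonempty sections has a universally measurable selection. Whenever a trajectory is chosen as a function of a parameter, it is chosen in this way, and all $\sigma$-fields are completed. We also use Nadler's theorem \cite{Na} with the estimate given by its proof. If $\Phi$ has nonempty closed bounded values in a complete metric space and is $k$-Lipschitz with $k<1$, then it has fixed points, and $d(x,\operatorname{Fix}\Phi)\le d(x,\Phi x)/(1-k)$.

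\paragraph{Elements About Abel Means:} The next notion will be used in three different spaces. Fix $L\ge0$, $m\ge1$ and $\alpha\in(1/2,1]$, and put
\[
\beta:=\alpha-\tfrac12,\qquad\gamma:=8(L+1).
\]

\begin{definition}[System of curves]
Let $K\ni0$ be a closed convex subset of a Hilbert space $X$. A \emph{system} on $K$ assigns to each $x\in K$ a nonempty set $\TT(x)$ of continuous curves $\xi\colon[0,\infty)\to K$ with $\xi(0)=x$, such that for all $\xi,\tilde\xi\in\TT(x)$:
\begin{enumerate}
\item[(T1)] $\xi(s+\cdot)\in\TT(\xi(s))$ for all $s\ge0$;
\item[(T2)] for $y\in K$ and $\eps>0$ there is $\eta\in\TT(y)$ with $\|\eta(t)-\xi(t)\|\le e^{Lt}(\|y-x\|+\eps)$ for all $t\ge0$;
\item[(T3)] $\|\xi(t)\|\le me^{mt}(1+\|x\|)$ and $\|\xi(t)-\tilde\xi(t)\|\le mt^\alpha e^{mt}(1+\|x\|)$ for all $t\ge0$.
\end{enumerate}
In the situation of (T2) we say that $\eta$ \emph{tracks} $\xi$ with error $\eps$.
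\end{definition}

In this section $0<\tau\le\tau_*$, where the small number $\tau_*\le1/\gamma$ and the constants $c$ depend only on $L,m,\alpha$. Let $\sigma$ be an exponential random variable with mean $\tau$, so that
\begin{equation}\label{eq:exp}
\E\int_0^\sigma f(s)\,ds=\tau\,\E f(\sigma).
\end{equation}
For $x\in X$ define
\[
R_\tau x:=\overline{\operatorname{co}}\,\{\E\xi(\sigma):\xi\in\TT(\proj_Kx)\}\subset K,\qquad G_\tau x:=\frac{R_\tau x-x}{\tau}.
\]
By (T2) and (T3),
\begin{equation}\label{eq:R}
\Haus(R_\tau x,R_\tau y)\le\frac{\|x-y\|}{1-L\tau},\qquad\diam R_\tau x\le c\tau^\alpha(1+\|x\|).
\end{equation}

\begin{lemma}[Oscillation]\label{lem:osc}
If $v\in G_\tau x$ and $\xi\in\TT(\proj_Kx)$, then $\|\xi(\sigma)-x\|_2\le c\big(\tau\|v\|+\tau^\alpha(1+\|x\|)\big)$.
\end{lemma}

\begin{proof}
Put $p:=\proj_Kx$, $\omega:=\|\xi(\sigma)-p\|_2$ and $B:=\tau\|v\|+\tau^\alpha(1+\|x\|)$. Since $x+\tau v\in R_\tau x\subset K$, we have $\|x-p\|\le\tau\|v\|$, and $\|\E\xi(\sigma)-p\|\le cB$ by \eqref{eq:R}. Tracking $\xi(r+\cdot)$ from $p$ and using (T3) gives
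\[
\|\xi(r+s)-\xi(s)\|\le e^{Ls}\|\xi(r)-p\|+ms^\alpha e^{ms}(1+\|x\|).
\]
Let $\sigma'$ be an independent copy of $\sigma$. Then $s=\min(\sigma,\sigma')$ and $r=|\sigma-\sigma'|$ are independent and exponential, with means $\tau/2$ and $\tau$. Hence
\[
\omega\le\|\E\xi(\sigma)-p\|+2^{-1/2}\|\xi(\sigma)-\xi(\sigma')\|_2\le cB+(2-2L\tau)^{-1/2}\omega ,
\]
and the last term can be absorbed.
\end{proof}

Let $V$ be a Hilbert space densely and continuously embedded in $X$, so that $V\subset X\subset V^*$. A bounded coercive linear operator $P\colon V\to V^*$ is called \emph{admissible} if
\[
\|z\|_P^2:=\la Pz,z\ra\ge\gamma\|z\|^2\qquad\forall z\in V.
\]
It need not be symmetric. The norm dual to $\|\cdot\|_P$ is denoted by $\|\cdot\|_*$. In the next three lemmas $P$ is admissible and $b\in V^*$. The constants do not depend on $P$ or $b$.

\begin{lemma}[Merging]\label{lem:merge}
Let $(x,v)$ be a square integrable random pair with $v\in G_\tau x$ almost surely, and let $z_0\in V$. Then there is $z\in V$ such that $Pz-b\in G_\tau z$ and
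\[
\|z-z_0\|_P\le2\|\E v-Pz_0+b\|_*+6\tau^{-1/2}\|x-z_0\|_2 .
\]
\end{lemma}

\begin{proof}
Let $Q:=(P+P^*)/2$, $\ell:=L+1$, $u:=x-z_0$ and $\nu:=\E\|u\|^2$. Fix a small $\theta\in(0,1/2)$ and put $q:=1-\theta$. Starting from $(x_0,v_0)=(x,v)$, define
\[
r_k:=\E v_k-Pz_k+b,\qquad z_{k+1}:=z_k+\theta Q^{-1}r_k,\qquad x_{k+1}:=z_{k+1}+q^{k+1}u,
\]
and let $x_{k+1}+\tau v_{k+1}$ be the projection of $x_k+\tau v_k$ onto $R_\tau x_{k+1}$. Write $\Delta$ for increments from $k$ to $k+1$. By \eqref{eq:R}, $\|\Delta x+\tau\Delta v\|^2\le(1+2\ell\tau)\|\Delta x\|^2$, that is,
\[
\la\Delta v,\Delta x\ra+\tfrac\tau2\|\Delta v\|^2\le\ell\|\Delta x\|^2 .
\]
Since $\Delta z=\Delta x+\theta q^ku$, Young's inequality yields
\[
\E\la\Delta v,\Delta z\ra\le2\ell\|\Delta z\|^2+\big(2\ell+\tfrac1\tau\big)\theta^2q^{2k}\nu-\tfrac\tau4\E\|\Delta v\|^2
\le\tfrac14\|\Delta z\|_P^2+\tfrac2\tau\theta^2q^{2k}\nu-\tfrac\tau4\E\|\Delta v\|^2 .
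\]
Moreover $\|\Delta z\|_P=\theta\|r_k\|_*$, and therefore
\begin{align*}
\|r_{k+1}\|_*^2&=\|r_k\|_*^2+\tfrac2\theta\la\E\Delta v-P\Delta z,\Delta z\ra+\|\E\Delta v-P\Delta z\|_*^2\\
&\le\big(1-\tfrac32\theta+2\|P\|^2\theta^2\big)\|r_k\|_*^2+\tfrac4\tau\theta q^{2k}\nu+\big(2-\tfrac{\tau}{2\theta}\big)\E\|\Delta v\|^2 ,
\end{align*}
where $\|P\|$ is the operator norm from $\|\cdot\|_P$ to $\|\cdot\|_*$. For $\theta$ small enough, the right-hand side is at most $q\|r_k\|_*^2+4\theta q^{2k}\nu/\tau$. By induction,
\[
\|r_k\|_*\le q^{k/2}\big(\|r_0\|_*+3\sqrt{\nu/\tau}\big).
\]
As $\theta\sum_kq^{k/2}\le2$, the sequence $(z_k)$ converges in $V$ to a point $z$ satisfying the stated bound. Finally, $\|x_k-z\|_2\to0$, so $d(\E v_k,G_\tau z)\to0$ by \eqref{eq:R} and convexity. Since $\E v_k\to Pz-b$ in $V^*$ and $G_\tau z$ is weakly compact, $Pz-b\in G_\tau z$.
\end{proof}

The factor $\tau^{-1/2}$ is essential. Moving every $x$ to $z_0$ at once would cost $\tau^{-1}$.

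\begin{lemma}[Halving the scale]\label{lem:half}
If $v=Pz-b\in G_\tau z$, then there is $z'\in V$ with $Pz'-b\in G_{\tau/2}z'$ and
\begin{equation}\label{eq:half}
\|z'-z\|_P\le c\big(\sqrt\tau\|v\|+\tau^\beta(1+\|z\|)\big).
\end{equation}
\end{lemma}

\begin{proof}
There is a random curve $\xi\in\TT(\proj_Kz)$, finitely valued and independent of $\sigma$, such that $\E\xi(\sigma)=z+\tau\tilde v$ with $\tilde v$ arbitrarily close to $v$. Let $\sigma'$ be an independent exponential variable with mean $\tau/2$, and let $\E'$ denote integration in $\sigma'$ alone. Toss a fair coin and set
\[
(x,u):=\big(z,\E'\xi(\sigma')\big)\qquad\text{or}\qquad(x,u):=\big(\xi(\sigma),\E'\xi(\sigma+\sigma')\big).
\]
By (T1), $w:=2(u-x)/\tau\in G_{\tau/2}x$. Comparing Laplace transforms shows that the equal mixture of the laws of $\sigma'$ and $\sigma+\sigma'$ is the law of $\sigma$. Thus $\E u=z+\tau\tilde v$ and $\E x=z+\tau\tilde v/2$, so $\E w=\tilde v$. Apply Lemma \ref{lem:merge} to $(x,w)$ with $z_0=z$, and bound $\|x-z\|_2$ by Lemma \ref{lem:osc}.
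\end{proof}

\begin{lemma}[Passage to scale zero]\label{lem:zero}
Suppose that $V=X$ and $\tau\|Pu\|^2\le4\|u\|_P^2$ for all $u$. If $v=Pz-b\in G_\tau z$, then there are points $z_k$ with $Pz_k-b\in G_{2^{-k}\tau}z_k$ that converge to a point $z'$ satisfying \eqref{eq:half}.
\end{lemma}

\begin{proof}
Iterate Lemma \ref{lem:half} from $z_0=z$. Let $a_k:=\sum_{j<k}\|z_{j+1}-z_j\|_P$ and $B:=\sqrt\tau\|v\|+\tau^\beta(1+\|z\|)$. We have $\sqrt\tau\|Pz_k-b\|\le\sqrt\tau\|v\|+2a_k$ and $\|z_k\|\le\|z\|+a_k$. Hence $B+a_{k+1}\le(1+c2^{-k\beta})(B+a_k)$, and so $a_k\le cB$ for all $k$.
\end{proof}

\section{Standing Assumptions and Some Consequences}

Let $C$ be a nonempty closed convex subset of $\HH$. After a translation, $0\in C$. The following assumptions are made on maps $S(t)\colon C\rightrightarrows C$, $t\ge0$, with nonempty closed bounded values.
\begin{enumerate}
\item[$(\HH_S)$] There is $L\ge0$ such that, for all $x,y\in C$ and $s,t\ge0$:
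\begin{enumerate}[1.]
\item $S(0)x=\{x\}$, and $S(t+s)x$ is the closure of $S(t)S(s)x$;
\item $\exc(S(t)x,\{x\})\to0$ as $t\downarrow0$;
\item $\Haus(S(t)x,S(t)y)\le e^{Lt}\|x-y\|$.
\end{enumerate}
\item[$(\HH_\alpha)$] \emph{Branching condition} ($0<\alpha\le1$): there is $M\ge0$ such that
\[
\diam S(t)x\le Mt^\alpha(1+\|x\|)\qquad\forall x\in C,\ \forall t\in[0,1].
\]
\end{enumerate}
A \emph{trajectory} is a continuous curve $\xi$ in $C$, defined on an interval, such that $\xi(t)\in S(t-s)\xi(s)$ whenever $s\le t$. A concatenation of trajectories is a trajectory. The set of trajectories on $[0,\infty)$ issued from $x$ is denoted by $\Tr(x)$.

\begin{definition}[Generator]
For $x\in C$, the set $Gx$ consists of all $v\in\HH$ such that
\begin{equation}\label{eq:gen}
\liminf_{t\downarrow0}\frac{d(x,S(t)y)^2-\|y-x\|^2}{2t}\le\la v,y-x\ra+L\|y-x\|^2\qquad\forall y\in C.
\end{equation}
For $x\notin C$ we put $Gx=\emptyset$. The resolvent is $J_\lambda a:=\{x:(x-a)/\lambda\in Gx\}$.
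\end{definition}

The sets $Gx$ are closed and convex. When $Gx\ne\emptyset$, its element of least norm is denoted by $G^0x$.

\paragraph{Consequences of $(\HH_S)$:} The generator contains every velocity of the semigroup.

\begin{lemma}\label{lem:cluster}
If $t_n\downarrow0$, $x_n\in S(t_n)x$ and $(x_n-x)/t_n\rightharpoonup v$, then $v\in Gx$.
\end{lemma}

\begin{proof}
Choose $y_n\in S(t_n)y$ with $\|y_n-x_n\|\le e^{Lt_n}\|y-x\|+t_n^2$. Then $y_n\to y$, and \eqref{eq:gen} follows from $\|y_n-x\|^2\le\|y_n-x_n\|^2+2\la x_n-x,y_n-x\ra$.
\end{proof}

\paragraph{Consequences of $(\HH_\alpha)$:} Until the end of Section 4, $(\HH_S)$ and $(\HH_\alpha)$ hold with $\alpha>1/2$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:traj}
The map $t\mapsto S(t)x$ is Hausdorff continuous. The sets $\Tr(x)$ form a system on $C$, and their union is closed in $C([0,\infty);\HH)$. The set $\{\xi(t):\xi\in\Tr(x)\}$ is dense in $S(t)x$. Every trajectory on $[0,a)$ or $[0,a]$ extends to $[0,\infty)$.
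\end{lemma}

From now on $R_\tau$ and $G_\tau$ refer to this system. The following estimate says that a random trajectory is almost uncorrelated with a variable that quickly forgets the past.

\begin{lemma}[Covariance]\label{lem:cov}
Let $0\le s\le\delta\le1$ with $\delta>0$, let $(\FF_t)_{t\ge-\delta}$ be a filtration, and let $\eta$ be an adapted random element of $\Tr(y)$. Let $W$ be an integrable random vector such that
\[
\E\big\|\E(W\mid\FF_{s-r})\big\|\le\kappa r^{-1/2}\qquad\forall r\in(0,\delta].
\]
If $p\in\HH$ and $d(p,S(s)y)\le\delta^\alpha$, then $|\E\la W,\eta(s)-p\ra|\le c\kappa\delta^\beta(1+\|y\|)$.
\end{lemma}

\begin{proof}
Let $r_j:=2^{-j}\delta$, $p_0:=p$, and $p_j:=\E(\eta(s)\mid\FF_{s-r_j})$ for $j\ge1$. With $u:=(s-r_j)_+$, the point $\eta(u)$ is $\FF_{s-r_j}$-measurable and $\eta(s)\in S(s-u)\eta(u)$. Thus $p_j$ lies in the closed convex hull of this set for $j\ge1$. By $(\HH_\alpha)$, $\|\eta(s)-p_j\|\le cr_j^\alpha(1+\|y\|)$ for all $j\ge0$. Since $p_j-p_{j-1}$ is $\FF_{s-r_j}$-measurable,
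\[
|\E\la W,\eta(s)-p\ra|\le\sum_{j\ge1}|\E\la W,p_j-p_{j-1}\ra|\le c\kappa(1+\|y\|)\sum_{j\ge1}r_j^{\alpha-1/2}.\qedhere
\]
\end{proof}

\section{The Main Result}

Solutions are understood in the manner of Crandall and Liggett \cite{CL}, with constant time steps.

\begin{definition}[Mild solution]
An \emph{Euler sequence} with step $h$ is a finite sequence with $x_k\in J_hx_{k-1}$, that is, $(x_k-x_{k-1})/h\in Gx_k$. A continuous curve $\xi\colon[0,T]\to\HH$ is a \emph{mild solution} of $\dot x\in Gx$ if, along some sequence $h\to0$, there are Euler sequences with $\max_{kh\le T}\|x_k-\xi(kh)\|\to0$.
\end{definition}

\begin{theorem}[Generation theorem for set-valued semigroups]\label{thm:main}
Assume $(\HH_S)$ and $(\HH_\alpha)$ with $\alpha>1/2$.
\begin{enumerate}[(i)]
\item $D(G)$ is dense in $C$, and the graph of $G$ is sequentially norm$\times$weak-closed. A point $x\in C$ belongs to $D(G)$ if and only if $\liminf_{t\downarrow0}d(x,S(t)x)/t<\infty$. In that case $d(x+tG^0x,S(t)x)=o(t)$.
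\item For all small $\lambda>0$, the resolvent $J_\lambda$ has nonempty values on all of $\HH$, and
\[
\Haus(J_\lambda a,J_\lambda a')\le(1-\lambda L)^{-1}\|a-a'\|.
\]
\item A continuous curve $\xi\colon[0,T]\to\HH$ is a trajectory of $S$ if and only if it is a mild solution of $\dot x\in Gx$. The Euler sequences can then be chosen for all small $h$, with $x_0=\xi(0)$. In particular, $G$ determines $S$:
\[
S(t)x=\overline{\{\xi(t):\xi\text{ is a mild solution with }\xi(0)=x\}}.
\]
\item An absolutely continuous curve is a trajectory if and only if $\dot\xi(t)\in G\xi(t)$ for a.e.\ $t$.
\end{enumerate}
For $\alpha=1/2$, each of the two implications in (iii) can fail, and two different semigroups can have the same generator.
\end{theorem}

The last assertion is proved in Examples \ref{ex:flip} and \ref{ex:shift}. Before proving the rest, we record a consequence.

\begin{corollary}[Necessity of the OSL condition]\label{cor:OSL}
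If $\alpha=1$, then $G$ satisfies \eqref{eq:OSL} with the constant $L$ of $(\HH_S)$.
\end{corollary}

\begin{proof}
Let $v\in Gx$ and $y\in D(G)$. By (i) and $(\HH_1)$, the sets $(S(t)y-y)/t$ stay bounded as $t\downarrow0$. Choose $t_n\downarrow0$ and $y_n\in S(t_n)y$ realizing the lower limit in \eqref{eq:gen}, with $(y_n-y)/t_n\rightharpoonup w$. Then $w\in Gy$ by Lemma \ref{lem:cluster}. Since $\|y_n-x\|^2-\|y-x\|^2\ge2\la y_n-y,y-x\ra$, we get $\la w-v,y-x\ra\le L\|y-x\|^2$.
\end{proof}

\subsection{The Generator and Its Resolvent}

\begin{proposition}\label{prop:gen}
For $x,v\in\HH$ the following are equivalent.
\begin{enumerate}[(a)]
\item $v\in Gx$.
\item $x\in C$, and for all $y\in C$ and $\eps>0$ there is $\eta\in\Tr(y)$ such that, for all $t\ge0$,
\[
\psi(t):=\tfrac12\|\eta(t)-x\|^2-\tfrac12\|y-x\|^2-\int_0^t\big(\la v,\eta(s)-x\ra+L\|\eta(s)-x\|^2\big)ds\le\eps .
\]
\item There are $v_\tau\in G_\tau x_\tau$ with $(x_\tau,v_\tau)\to(x,v)$ as $\tau\downarrow0$.
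\item There are such pairs along some sequence $\tau\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
$\circ$ \emph{(a) implies (b).} By concatenation with summable errors, it suffices to obtain $\psi\le2\eps$ on $[0,1]$. Consider the trajectories issued from $y$, defined on some $[0,a]\subset[0,1]$, for which $\psi(a)\le\eps a$ and $\psi\le2\eps$. Order them by extension. By Lemma \ref{lem:traj} every chain has an upper bound, so there is a maximal element $\eta$.

Suppose that $a<1$. Apply \eqref{eq:gen} with $\eta(a)$ in place of $y$, together with the density in Lemma \ref{lem:traj} and $(\HH_S)$.2. This gives arbitrarily short extensions with $\psi(a+t)\le\psi(a)+\eps t$. They stay uniformly close to $\eta(a)$, so they keep $\psi\le2\eps$. This contradicts maximality.

\noindent$\circ$ \emph{(b) implies (c).} Here $c$ may depend on $v$. Given $y\in\HH$, apply (b) at $\proj_Cy$ with $2\eps=\tau^2$, put $t=\sigma$, and take expectations. By \eqref{eq:exp} and Jensen's inequality, $u:=\E\eta(\sigma)\in R_\tau y$ satisfies
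\[
(1-2L\tau)\|u-x\|^2\le\|y-x\|^2+2\tau\la v,u-x\ra+\tau^2 .
\]
Hence $y^+:=u-\tau v$ satisfies $\|y^+-x\|^2\le(1+c\tau)\|y-x\|^2+c\tau^2$. Iterate this $n:=\lceil\tau^{-1/2}\rceil$ times from $y_0=x$. Then
\[
\|y_k-x\|\le c\sqrt n\,\tau,\qquad w_k:=v+(y_{k+1}-y_k)/\tau\in G_\tau y_k .
\]
If $k$ is uniform on $\{0,\dots,n-1\}$, then $\|\E w_k-v\|\le c/\sqrt n$ and $\tau^{-1/2}\|y_k-x\|_2\le c\sqrt{n\tau}$. Both bounds tend to zero. Lemma \ref{lem:merge} with $P=\gamma I$, $b=\gamma x-v$ and $z_0=x$ gives (c). Clearly (c) implies (d).

\noindent$\circ$ \emph{(d) implies (a).} Since $x_\tau+\tau v_\tau\in C$, we have $x\in C$. After an arbitrarily small change of $v_\tau$, there is a finitely valued random $\xi\in\Tr(\proj_Cx_\tau)$ with $\E\xi(\sigma)=x_\tau+\tau v_\tau$. Take a Poisson process on $\mathbb R$ with rate $1/\tau$ and mark its points $T_i$ by independent copies $\xi_i$ of $\xi$. Let $\FF_s$ be generated by the marked points up to time $s$. Put $Y(s):=\xi_i(s-T_i)$ on $[T_i,T_{i+1})$. Then $Y(s)$ has the law of $\xi(\sigma)$, so $\|Y(s)-x_\tau\|_2=O(\tau^\alpha)$ by Lemma \ref{lem:osc}.

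Given $y\in C$, build an adapted $\eta\in\Tr(y)$ that tracks $Y$ between its jumps, with errors whose sum is at most $\tau$. At a jump, $Y$ returns to $\proj_Cx_\tau$. Since $\eta(s)\in C$, the quantity $\frac12\|\eta-Y\|^2$ then increases by at most
\[
\tfrac12\|\eta(s)-x_\tau\|^2-\tfrac12\|\eta(s)-Y(s-)\|^2\le\la Y(s-)-x_\tau,\eta(s)-x_\tau\ra .
\]
Put $W_s:=(Y(s)-\E Y(s))/\tau$. The compensation formula gives, for $t\le1$,
\[
e^{-2Lt}\E\|\eta(t)-Y(t)\|^2\le\|y-x\|^2+o(1)+2\int_0^te^{-2Ls}\,\E\la v_\tau+W_s,\eta(s)-x_\tau\ra\,ds .
\]
Let $\Omega_r$ be the event that there is no point in $(s-r,s]$. Then $W_s\mathbf 1_{\Omega_r^c}$ is independent of $\FF_{s-r}$, and $\E W_s=0$. Therefore
\[
\E\|\E(W_s\mid\FF_{s-r})\|\le2\E\big(\|W_s\|\mathbf 1_{\Omega_r}\big)\le2e^{-r/(2\tau)}\|W_s\|_2\le2\sqrt{\tau/r}\,\|W_s\|_2 .
\]
Lemma \ref{lem:cov} applies with $\delta=1$ and $\kappa=O(\tau^\beta)$. As $\E W_s=0$, the choice of $p$ there is immaterial. Letting $\tau\to0$, we obtain
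\begin{equation}\label{eq:int}
e^{-2Lt}d(x,S(t)y)^2\le\|y-x\|^2+2\int_0^te^{-2Ls}\big(\la v,y-x\ra+\|v\|\exc(S(s)y,\{y\})\big)ds ,
\end{equation}
which implies \eqref{eq:gen}.
\end{proof}

In particular, $G$ does not depend on the choice of $L$.

\begin{proof}[Proof of Theorem \ref{thm:main}(i) and (ii)]
Let $\lambda\le\tau_*$, $a\in\HH$, $P=I/\lambda$ and $b=a/\lambda$. Apply Lemma \ref{lem:merge} with $\tau=\lambda$, $z_0=a$ and the constant pair $(a,w)$, where $w$ is the element of least norm of $G_\lambda a$. Then apply Lemma \ref{lem:zero} and Proposition \ref{prop:gen}. We find that $J_\lambda a\ne\emptyset$ and
\[
d(a,J_\lambda a)\le c\big(d(a,R_\lambda a)+\lambda^\alpha(1+\|a\|)\big).
\]
For $a\in C$ the right-hand side tends to zero with $\lambda$. Thus $D(G)$ is dense in $C$.

Let $x\in J_\lambda a$ and $a'\in\HH$, and take $(x_\tau,v_\tau)\to(x,(x-a)/\lambda)$ as in (c). The inclusion $(z-a')/\lambda\in G_\tau z$ says that $z$ is a fixed point of $\Phi:=(\lambda R_\tau+\tau a')/(\lambda+\tau)$. This map is a contraction with constant $k=\lambda/((\lambda+\tau)(1-L\tau))$, and
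\[
d(x_\tau,\Phi x_\tau)\le\frac{\tau}{\lambda+\tau}\|x_\tau-\lambda v_\tau-a'\|.
\]
Nadler's estimate gives a fixed point within $(1-\lambda L)^{-1}\|a-a'\|+o(1)$ of $x$. By Lemma \ref{lem:zero}, its distance to $J_\lambda a'$ tends to zero with $\tau$. This proves (ii).

If $v_n\in Gx_n$, $x_n\to x$ and $v_n\rightharpoonup v$, then \eqref{eq:int} passes to the limit with $\sup_n\|v_n\|$ in place of $\|v\|$. Hence $v\in Gx$.

Finally, if $v\in Gx$, then (b) with $y=x$ and Gr\"onwall's inequality give $\eta\in\Tr(x)$ with
\begin{equation}\label{eq:slow}
\|\eta(t)-x\|\le e^{Lt}\big(\sqrt{2\eps}+t\|v\|\big)\qquad\forall t\ge0 .
\end{equation}
So there are $x_t\in S(t)x$ with $\limsup_{t\downarrow0}\|x_t-x\|/t\le\|G^0x\|$. By Lemma \ref{lem:cluster}, the only weak cluster point of $(x_t-x)/t$ is $G^0x$, and the norm bound makes the convergence strong. The same lemma shows that $x\in D(G)$ when the lower limit in (i) is finite.
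\end{proof}

Part (ii) has the following consequence. If $y_k\in J_h(y_{k-1}+e_k)$ for $kh\le T+1$, then from any $x_0$ there is an Euler sequence with
\begin{equation}\label{eq:stab}
\max_k\|x_k-y_k\|\le c\Big(\|x_0-y_0\|+\sum_k\|e_k\|\Big),\qquad c=c(L,T).
\end{equation}

\subsection{Mild Solutions Are Trajectories}

\begin{proposition}\label{prop:shadow}
Along a sequence $h\to0$, let $x_0,\dots,x_n$ be uniformly bounded Euler sequences with $\max_k\|x_k-x_{k-1}\|\to0$ and $nh\to t\in[0,1)$. Then, for every $y\in C$,
\[
\limsup_{h\to0}\big(d(x_n,S(t)y)^2-e^{2Lt}\|x_0-y\|^2\big)\le ct^{2\alpha}(1+\|y\|)^2,
\]
where $c$ depends only on $S$.
\end{proposition}

\begin{proof}
Fix $\delta\in(t,1)$. Put $x_k:=x_0$ for $k<0$, $x_k:=x_n$ for $k>n$, and $v_k:=(x_k-x_{k-1})/h$ for all $k\in\mathbb Z$. Let $(N_s)_{s\ge-\delta}$ be a Poisson process with rate $1/h$, started at $-\lceil\delta/h+h^{-3/4}\rceil$, and let $(\FF_s)$ be its filtration. Let $T_-$ and $T_+$ be the first times in $[0,\delta]$ at which $N_s\ge1$ and $N_s\ge n+1$, or $\delta$ if there is none. With probability tending to one, $N_0\le0$ and $N_\delta>n$. Moreover $T_-\to0$ and $T_+\to t$ in probability.

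Build an adapted $\eta\in\Tr(y)$ as follows. While $N_s=k\in\{1,\dots,n\}$, it follows a trajectory given by Proposition \ref{prop:gen}(b) for the pair $(x_k,v_k)$, with error $h^2$. At other times it follows any trajectory. Set
\[
\hat\eta(s):=\eta\big(\min(\max(s,T_-),T_+)\big),\qquad\phi(s):=\tfrac12\E\|\hat\eta(s)-x_{N_s}\|^2,\qquad W_s:=v_{N_s}-v_{N_s+1}.
\]
A jump from $k$ to $k+1$ changes $\frac12\|\hat\eta-x_N\|^2$ by $-h\la v_{k+1},\eta-x_k\ra+\frac{h^2}2\|v_{k+1}\|^2$. Adding the inequalities (b) and compensating the jumps gives, for $u\in[0,\delta]$,
\begin{equation}\label{eq:phi}
\phi(u)\le\phi(0)+h+\int_0^u\Big(2L\phi(s)+\E\la W_s,\eta(s)-x_{N_s}\ra+\tfrac h2\E\|v_{N_s+1}\|^2\Big)ds .
\end{equation}

Choose a $C^1$ curve $p$, independent of $h$, with $d(p(s),S(s)y)\le\delta^\alpha$ on $[0,\delta]$. The function
\[
\chi(s,k):=h\la v_k,p(s)-x_k\ra+\tfrac{h^2}2\|v_k\|^2
\]
and its derivative in $s$ tend to zero uniformly. Furthermore,
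\[
\frac{\chi(s,k+1)-\chi(s,k)}h=-\la v_k-v_{k+1},p(s)-x_k\ra-\tfrac h2\|v_{k+1}\|^2-\tfrac h2\|v_k\|^2 .
\]
By Dynkin's formula, uniformly in $u$,
\begin{equation}\label{eq:dyn}
\int_0^u\E\Big(\la W_s,p(s)-x_{N_s}\ra+\tfrac h2\|v_{N_s+1}\|^2\Big)ds=-\int_0^u\tfrac h2\E\|v_{N_s}\|^2ds+o(1).
\end{equation}

The increment $\Pi:=N_s-N_{s-r}$ is independent of $\FF_{s-r}$ and is Poisson with mean $\mu=r/h$. The identity $\E g(\Pi+1)=\E(g(\Pi)\Pi/\mu)$ yields
\[
\E\|\E(W_s\mid\FF_{s-r})\|\le\E\big(\|v_{N_s}\|\,|1-\Pi/\mu|\big)\le\sqrt{h/r}\,\|v_{N_s}\|_2 .
\]
Hence Lemma \ref{lem:cov} and Young's inequality give
\[
\E\la W_s,\eta(s)-p(s)\ra\le\tfrac h2\E\|v_{N_s}\|^2+c\delta^{2\beta}(1+\|y\|)^2 .
\]
Insert this and \eqref{eq:dyn} into \eqref{eq:phi}. The terms in $\|v_{N_s}\|^2$ cancel, and Gr\"onwall's inequality gives
\[
\phi(\delta)\le e^{2L\delta}\phi(0)+c\delta^{2\alpha}(1+\|y\|)^2+o(1).
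\]
Since $\eta(T_\pm)\in S(T_\pm)y$, we have $2\phi(0)=\|x_0-y\|^2+o(1)$ and $2\phi(\delta)\ge d(x_n,S(t)y)^2-o(1)$. Let $h\to0$ and then $\delta\downarrow t$.
\end{proof}

Now let $\xi$ be a mild solution. It takes values in $C$, and Proposition \ref{prop:shadow} gives
\[
d(\xi(s+t),S(t)y)^2\le e^{2Lt}\|\xi(s)-y\|^2+ct^{2\alpha}(1+\|y\|)^2\qquad\forall y\in C
\]
whenever $t<1$ and $s+t\le T$. Divide an interval $[s,s']$ into $j$ equal parts. Starting from $y=\xi(s)$, apply the inequality on each part, and take an almost nearest point of $S(t)y$ as the next $y$. These points remain in a fixed bounded set. Thus
\[
d\big(\xi(s'),S(s'-s)\xi(s)\big)^2=O(j^{1-2\alpha})\longrightarrow0,
\]
and $\xi$ is a trajectory.

\subsection{Trajectories Are Mild Solutions}

A trajectory need not have any H\"older regularity, so its samples cannot be merged directly. It is first replaced by a curve that varies slowly at scale $h$.

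\begin{proposition}\label{prop:euler}
Let $\xi\in\Tr(x)$, $T>0$ and $n:=\lceil T/h\rceil$. There are Euler sequences $x_0=x,x_1,\dots,x_n$ such that, as $h\downarrow0$,
\[
h\sum_{k=1}^n\|x_k-\xi(kh)\|^2\to0\qquad\text{and}\qquad\max_k\|x_k-x_{k-1}\|\to0 .
\]
\end{proposition}

\begin{proof}
It is enough to make both quantities smaller than a prescribed number for all small $h$. By (T2), \eqref{eq:stab} and the density of $D(G)$, we may assume $x\in D(G)$, and after a translation $x=0$. Fix a small $\eps>0$. The constants below may depend on $S$, $\xi$ and $T$, but not on $\eps$ or $h$. The step $h$ is taken small depending on $\eps$.

\medskip\noindent$\circ$ \emph{Step 1: A system on functions of time.} Let $X:=L^2(0,T+2;\HH)$, and let $K$ be the set of $C$-valued elements of $X$. Functions are extended by zero to negative times, and $U_sz:=z(\cdot-s)$. For $z\in K$, let $\TT(z)$ consist of the curves
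\[
Z(s)(t):=\zeta_{t-s}(\min(s,t)),
\]
where $r\mapsto\zeta_r\in\Tr(z(r))$ is measurable on $(-\infty,T+2)$. These curves are continuous in $X$, by dominated convergence and the continuity of translations.

They form a system. Indeed, $Z(s_0+\cdot)$ corresponds to the family $\zeta_{r-s_0}(\min(s_0,r_+)+\cdot)$, which gives (T1). For (T2), track each $\zeta_r$ with $r>0$ and keep the others. Property (T3) follows from the pointwise bounds. Denote the associated maps by $\mathcal R_\tau$ and $\mathcal G_\tau$. The family $\zeta_r=\xi(r_++\cdot)$ gives the constant curve $Z\equiv\xi$, so $0\in\mathcal G_\tau\xi$.

The map $\mathcal R_\tau$ almost commutes with translations:
\begin{equation}\label{eq:comm}
\exc(U_\rho\mathcal R_\tau z,\mathcal R_\tau U_\rho z)\le c\rho\sqrt\tau\qquad(0<\rho\le\tau).
\end{equation}
To see this, we may assume $z\in K$, because $\proj_K$ commutes with $U_\rho$. Let $Z\in\TT(z)$ come from $(\zeta_r)$. For $r>\rho$ put $\zeta_r':=\zeta_{r-\rho}$. For $r<\rho$, let $\zeta'_r\in\Tr(0)$ stay within $c\rho$ of $0$ for a time $\rho-r_+$, which is possible by \eqref{eq:slow}, and then track $\zeta_{r-\rho}$ with error $\rho$. The resulting $Z'\in\TT(U_\rho z)$ satisfies $Z'(s)(t)=U_\rho Z(s)(t)$ for $t>s+\rho$. For other $t$ the difference is at most $c\rho e^{Ls}$. Hence $\|Z'(s)-U_\rho Z(s)\|\le c\rho e^{Ls}\sqrt{s+\rho}$, and \eqref{eq:comm} follows.

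\medskip\noindent$\circ$ \emph{Step 2: A bound on the regularizing force.} Let $V:=\{z\in H^1(0,T+2;\HH):z(0)=0\}$ and
\[
\la Pz,z'\ra:=h\la\dot z,\dot z'\ra+\gamma\la z,z'\ra .
\]
This operator is admissible. Suppose that $h\le\tau\le\tau_*$ and
\begin{equation}\label{eq:reg}
w:=Pz-\gamma\xi\in\mathcal G_\tau z,\qquad\|z-\xi\|+\sqrt h\|\dot z\|\le1 .
\end{equation}
Then $f:=w-\gamma(z-\xi)$ belongs to $X$, and $\la f,z'\ra=h\la\dot z,\dot z'\ra$ for all $z'\in V$. We claim that
\begin{equation}\label{eq:force}
\|f\|+\|w\|\le c\tau^{\alpha-1}.
\end{equation}
The generator of $(U_\rho)$ is $-d/dt$ with domain $V$. Thus $\dot z$ lies in the domain of its adjoint, and $f=h\lim_{\rho\downarrow0}(I-U_\rho^*)\dot z/\rho$. Put $Y:=\mathcal R_\tau z$. By \eqref{eq:R} and \eqref{eq:comm},
\[
\exc(U_\rho Y,Y)\le\rho\big((1+c\tau)\|\dot z\|+c\sqrt\tau\big).
\]
Let $u$ minimize $\la\dot z,\cdot\ra$ on the weakly compact set $Y$. Then $\la\dot z,u-U_\rho u\ra\le\|\dot z\|\exc(U_\rho Y,Y)$. Multiply by $h/\rho$, let $\rho\downarrow0$, and subtract $\la f,z\ra=h\|\dot z\|^2$. This gives
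\[
\la f,u-z\ra\le c\tau h\|\dot z\|^2+ch\sqrt\tau\|\dot z\|\le c\tau .
\]
Both $u$ and $z+\tau w$ lie in $Y$, whose diameter is at most $c\tau^\alpha$. Hence $\la f,w\ra\le c+c\tau^{\alpha-1}\|f\|$. Since $\|w-f\|\le\gamma$, the claim follows.

\medskip\noindent$\circ$ \emph{Step 3: Descent to scale $h$.} Choose $\tau_0\le\tau_*$ with $\tau_0^\beta\le\eps$, and then $z_0\in V$ with $\|z_0-\xi\|\le\eps\sqrt{\tau_0}$. Let $h\le\tau_0$ be so small that $\sqrt h\|\dot z_0\|\le\eps$, and take $\tau=2^jh\in(\tau_0/2,\tau_0]$. Apply Lemma \ref{lem:merge} to the constant pair $(\xi,0)$ with $b=\gamma\xi$. It gives a solution of the inclusion in \eqref{eq:reg} with $\|z-z_0\|_P\le c\eps$.

Now apply Lemma \ref{lem:half} $j$ times. As long as the bound in \eqref{eq:reg} holds, \eqref{eq:force} shows that the step at scale $\tau$ moves $z$ by at most $c\tau^\beta$ in $\|\cdot\|_P$. These amounts add up to at most $c\eps$, so the bound persists if $\eps$ is small. We arrive at $z\in V$ with
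\begin{equation}\label{eq:z}
w=f+\gamma(z-\xi)\in\mathcal G_hz,\qquad\|z-\xi\|+\sqrt h\big(\|\dot z\|+\|f\|+\|w\|\big)\le c\eps .
\end{equation}

\medskip\noindent$\circ$ \emph{Step 4: Return to pointwise velocities.} From now on $\sigma$ has mean $h$. Take a finitely valued random $Z\in\TT(\proj_Kz)$, with family $(\zeta_r)$, such that $\E Z(\sigma)=z+h\tilde w$ and $\|\tilde w-w\|\le\eps$. For $r>0$ put
\[
g_s(r):=\zeta_r(s)-z(r),\qquad v:=\E g_\sigma/h .
\]
Then $v(r)\in G_hz(r)$ for a.e.\ $r$. We have $Z(s)=U_s(z+g_s)+B_s$, where $B_s$ is supported in $(0,s)$ and $B_s(t)\in S(t)0$ there. By \eqref{eq:slow} and (T3), $\|B_s\|\le cs^{\alpha+1/2}e^{cs}$. By \eqref{eq:exp}, $\E(z-U_\sigma z)=h\E U_\sigma\dot z$. Consequently
\begin{equation}\label{eq:id}
v-\dot z=\tilde w+\E(U_\sigma-I)\dot z+\frac1h\E(I-U_\sigma)g_\sigma-\frac1h\E B_\sigma .
\end{equation}
For $s\le1$,
\[
\|g_s\|_{L^2(0,nh)}\le\|U_sg_s\|\le\|Z(s)-z\|+s\|\dot z\|+\|B_s\|.
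\]
The contribution of $\sigma>1$ is exponentially small in $1/h$. Lemma \ref{lem:osc} and \eqref{eq:z} therefore give
\begin{equation}\label{eq:g}
\E\|g_\sigma\|^2_{L^2(0,nh)}\le c\eps^2h .
\end{equation}

Identify $X_h:=\HH^n$ with the step functions in $X$ that equal $\varphi_k$ on $((k-1)h,kh)$ and vanish after $nh$. With $\varphi_0=\varphi_{n+1}=0$, define
\[
(P_h\varphi)_k:=\frac{\varphi_k-\varphi_{k-1}}h+\gamma\varphi_k,\qquad\text{so that}\qquad\|\varphi\|_{P_h}^2=\frac12\sum_{k=1}^{n+1}\|\varphi_k-\varphi_{k-1}\|^2+\gamma\|\varphi\|^2 .
\]
The operator $P_h$ is admissible on $X_h$, and
\[
h\|P_h\varphi\|^2\le4\|\varphi\|_{P_h}^2,\qquad\|U_s\varphi-\varphi\|+\|U_s^*\varphi-\varphi\|\le c\sqrt h\,(1+s/h)\|\varphi\|_{P_h}.
\]
Pair \eqref{eq:id} with $\varphi\in X_h$, and note that $U_s^*\varphi$ is supported in $(0,nh)$. By \eqref{eq:z}, \eqref{eq:g} and $h^\beta\le\eps$, each of the last three terms contributes at most $c\eps\|\varphi\|_{P_h}$. For the first term, $\|\tilde w-f\|\le c\eps$. The function $\tilde\varphi:=\E U_\sigma\varphi$ lies in $V$ and has derivative $(\varphi-\tilde\varphi)/h$, so that
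\[
|\la f,\varphi\ra|=|\la f+\dot z,\varphi-\tilde\varphi\ra|\le c\eps\|\varphi\|_{P_h}.
\]
Let $\hat z_k:=z(kh)$. Then $\la\dot z,\varphi\ra=\la P_h\hat z-\gamma\hat z,\varphi\ra$, and we have proved
\begin{equation}\label{eq:res}
|\la v-P_h\hat z+\gamma\hat z,\varphi\ra|\le c\eps\|\varphi\|_{P_h}\qquad\forall\varphi\in X_h .
\end{equation}

\medskip\noindent$\circ$ \emph{Step 5: The Euler sequence.} The $n$-tuples of trajectories form a system on $C^n\subset X_h$, with constants independent of $h$. Its Abel means act componentwise. Let $\vartheta$ be uniform on $(0,h)$, and consider the random pair with components $(z(kh-\vartheta),v(kh-\vartheta))$. The mean square distance of its first entry from $\hat z$ is at most $h^2\|\dot z\|^2\le c\eps^2h$. The mean of its second entry is the projection of $v$ onto $X_h$.

Apply Lemma \ref{lem:merge} with $\tau=h$, $P=P_h$, $z_0=\hat z$ and $b=\gamma\hat z$. By \eqref{eq:res} it gives a solution $y'$ with $\|y'-\hat z\|_{P_h}\le c\eps$. Its velocity satisfies
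\[
\sqrt h\,\|P_hy'-\gamma\hat z\|\le2\|y'-\hat z\|_{P_h}+\sqrt h\|\dot z\|\le c\eps .
\]
Lemma \ref{lem:zero}, followed by Proposition \ref{prop:gen} in each component, yields $y\in X_h$ with $y_0=0$ and
\[
\frac{y_k-y_{k-1}}h+\gamma(y_k-\hat z_k)\in Gy_k,\qquad\|y-\hat z\|_{P_h}\le c\eps .
\]
By \eqref{eq:z} and the continuity of $\xi$, we have $\max_k\|y_k-y_{k-1}\|\le c\eps$ and $h\sum_k\|y_k-\xi(kh)\|^2\le c\eps^2$. Finally, \eqref{eq:stab} with $e_k=-h\gamma(y_k-\hat z_k)$ gives an Euler sequence with $x_0=0$ and $\max_k\|x_k-y_k\|\le c\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii) and (iv)]
We show that the sequences of Proposition \ref{prop:euler} converge uniformly. Otherwise there is $\rho>0$ such that, along a sequence $h\to0$, there is a first index $k$ with $\|x_k-\xi(kh)\|\ge\rho$. We may assume $kh\to s$. By the mean square convergence and $x_0=\xi(0)$, there are indices $j<k$ with $(k-j)h\to0$ and $x_j\to\xi(s)$. The sequences $x_j,\dots,x_k$ are uniformly bounded. Proposition \ref{prop:shadow} with $t=0$ and $y=\xi(s)$ gives $x_k\to\xi(s)$, a contradiction. Together with Section 4.2 and Lemma \ref{lem:traj}, this proves (iii).

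An absolutely continuous trajectory satisfies $\dot\xi\in G\xi$ a.e.\ by Lemma \ref{lem:cluster}. Conversely, let $\dot\xi\in G\xi$ a.e.\ on $[0,T]$. For a.e.\ $u\in(0,h)$, the points $y_k:=\xi(u+kh)$ satisfy $y_k\in J_h(y_{k-1}+e_k)$ with $e_k:=y_k-y_{k-1}-h\dot\xi(u+kh)$. The mean over $u$ of $\sum_k\|e_k\|$ equals
\[
\int_h^T\Big\|\frac{\xi(t)-\xi(t-h)}h-\dot\xi(t)\Big\|dt ,
\]
which tends to zero. By \eqref{eq:stab}, $\xi$ is a mild solution on every $[0,T']$ with $T'<T$. Hence it is a trajectory.
\end{proof}

\section{Selected Examples and Remarks}

\paragraph{Maximal Monotone Operators with OSL Perturbations:} Let $A$ be maximal monotone and $C=\overline{D(A)}$. The autonomous form of the assumptions of \cite{JT} is the following.
\begin{enumerate}
\item[$(\HH_F)$] $F\colon\HH\rightrightarrows\HH$ has nonempty convex values and a norm$\times$weak-closed graph, satisfies \eqref{eq:OSL}, and $\sup_{v\in F(x)}\|v\|\le c(1+\|x\|)$.
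\end{enumerate}
A solution of \eqref{eq:AF} is a weak solution, in the sense of \cite{Br}, of $\dot\eta+A\eta\ni g$ with $g(t)\in F(\eta(t))$. For an $\eps$-solution one only asks that $g(t)\in F(y')$ for some $y'$ within $\eps$ of $\eta(t)$. In both cases
\begin{equation}\label{eq:ben}
\tfrac12\|\eta(t)-z\|^2\le\tfrac12\|\eta(0)-z\|^2+\int_0^t\la g(s)-a,\eta(s)-z\ra ds\qquad\text{whenever }a\in Az .
\end{equation}
We use the following known facts about the solution sets $\Sol(x)\subset C([0,T];\HH)$; see \cite{DDK} and \cite[Section 4]{JT}. They are nonempty and closed, and $\Haus(\Sol(x),\Sol(y))\le e^{LT}\|x-y\|$. The distance from an $\eps$-solution issued from $x$ to $\Sol(x)$ tends to zero with $\eps$, uniformly over such $\eps$-solutions.

The closed reachable sets $S(t)x$ therefore satisfy $(\HH_S)$. They satisfy $(\HH_1)$ because two weak solutions from the same point differ by at most the $L^1$ distance of their right-hand sides. Every trajectory of $S$ is a uniform limit of solutions, by approximation on fine partitions, and hence is a solution.

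\begin{proposition}\label{prop:AF}
Under $(\HH_F)$, the generator of this semigroup is $-A+F$.
\end{proposition}

\begin{proof}
Let $a\in Ax$, $f\in F(x)$, $v:=f-a$ and $y\in C$. Construct an $\eps$-solution $\eta$ from $y$ on $[0,1]$ by Zorn's lemma, as in \cite{JT}. At the current point $y'$ choose $g\in F(y')$ with $\la g-f,y'-x\ra\le L\|y'-x\|^2$, and keep it until $\|\eta-y'\|=\eps$. By \eqref{eq:ben}, the function $\psi$ of Proposition \ref{prop:gen}(b) is $O(\eps)$ from above on $[0,1]$. Passing to a nearby solution and concatenating gives (b). Thus $v\in Gx$.

For the converse, suppose first that $\eta_n\in\Sol(y)$, $t_n\downarrow0$ and $(\eta_n(t_n)-y)/t_n\rightharpoonup w$. By $(\HH_F)$, a subsequence of the means of the selections over $[0,t_n]$ converges weakly to some $g\in F(y)$. Then \eqref{eq:ben} gives $\la g-w-a,y-z\ra\ge0$ whenever $a\in Az$. By maximality, $w\in-Ay+F(y)$. In particular $D(G)=D(A)$, by Theorem \ref{thm:main}(i).

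Now let $v\in Gx$. If $a\in Ay$, then $\exc(S(t)y,\{y\})\le t(\|a\|+c(1+\|y\|))$ for $t\le1$. The proof of Corollary \ref{cor:OSL} therefore provides
\begin{equation}\label{eq:w}
w\in-Ay+F(y),\qquad\|w\|\le\|a\|+c(1+\|y\|),\qquad\la w-v,y-x\ra\le L\|y-x\|^2 .
\end{equation}
Let $p$ be the element of least norm of the closed convex set $F(x)-Ax-v$, and choose $f\in F(x)$ with $p\in f-Ax-v$. Put $y_\lambda:=(I+\lambda A)^{-1}(x+\lambda(f-v))$. The Yosida approximations of $A-f+v$ converge to its minimal section \cite{Br}, so $p_\lambda:=(y_\lambda-x)/\lambda\to p$. Apply \eqref{eq:w} with $y=y_\lambda$ and $a=f-v-p_\lambda$. A weak cluster point $w$ of the resulting vectors belongs to $-Ax+F(x)$ and satisfies $\la w-v,p\ra\le0$. Minimality of $p$ gives $\la w-v,p\ra\ge\|p\|^2$. Hence $p=0$.
\end{proof}

Thus, with no compactness assumption, the solutions of \eqref{eq:AF} are exactly the uniform limits of its implicit Euler scheme. The case $A=0$ gives a complete characterization of $(\HH_F)$.

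\begin{corollary}[Semigroups of finite speed]\label{cor:bij}
The map $S\mapsto G$ is a bijection between the following two classes:
\begin{enumerate}[(1)]
\item semigroups on $\HH$ satisfying $(\HH_S)$ and $\exc(S(t)x,\{x\})\le Mt(1+\|x\|)$ for some $M$ and all $x\in\HH$, $t\le1$;
\item maps satisfying $(\HH_F)$, with the same constant $L$.
\end{enumerate}
Its inverse sends $F$ to the closed reachable sets of $\dot x\in F(x)$.
\end{corollary}

\begin{proof}
Let $S$ be in the first class. By Theorem \ref{thm:main} and Corollary \ref{cor:OSL}, $G$ is everywhere defined, convex-valued and OSL. For $v\in Gx$ and $s>0$, the proof of Corollary \ref{cor:OSL} at $y=x-sv$ gives $w$ with $\|w\|\le M(1+\|y\|)$ and $\la v-w,v\ra\le Ls\|v\|^2$. Letting $s\downarrow0$ yields $\|v\|\le M(1+\|x\|)$. Bounded sets are weakly metrizable, so the graph is norm$\times$weak-closed, and $G$ satisfies $(\HH_F)$. The map is injective by Theorem \ref{thm:main}(iii) and onto by Proposition \ref{prop:AF}.
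\end{proof}

\begin{remark}
Part (iii) cannot be replaced by Hausdorff convergence of $J_{t/n}^nx$ to $S(t)x$. Let $\HH$ be infinite-dimensional, $A$ skew-adjoint with compact resolvent, and $F$ constantly equal to the unit ball. Then $J^n_{t/n}x$ is compact, whereas $S(t)x$ is a ball of radius $t$.
\end{remark}

\paragraph{Dynamics with Unbounded Branching Speed:} Uncertainty acting on a boundary leads to exponents below one.

\begin{example}[$p$-Laplacian with uncertain flux]
Let $\Omega$ be a smooth bounded domain and $p\ge2$. On $L^2(\Omega)$ consider the variational solutions \cite{Li} of
\[
\partial_tu=\operatorname{div}(|\nabla u|^{p-2}\nabla u)\ \text{ in }\Omega,\qquad|\nabla u|^{p-2}\partial_\nu u\in[-1,1]\ \text{ on }\partial\Omega .
\]
Solutions with the same flux do not move apart, so $L=0$. Let $w$ be the difference of two solutions with the same initial value. The trace inequality in a boundary layer of width $\rho$ gives, for some $c_p>0$,
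\[
\tfrac12\tfrac d{ds}\|w\|_{L^2}^2+c_p\|\nabla w\|_{L^p}^p\le2\|w\|_{L^1(\partial\Omega)}\le c\big(\rho^{1-1/p}\|\nabla w\|_{L^p}+\rho^{-1/2}\|w\|_{L^2}\big).
\]
With $\rho=\sqrt t$ and Young's inequality, $\|w(t)\|_{L^2}^2+\int_0^t\|\nabla w\|_{L^p}^p\le ct^{3/2}$. Thus Theorem \ref{thm:main} applies with $\alpha=3/4$.

For the solution with $u(0)=0$ and flux $1$, the same estimate shows that $u(t)/t$ tends to the surface measure of $\partial\Omega$ when tested against smooth functions. Hence it is unbounded in $L^2(\Omega)$, and $(\HH_1)$ fails. This semigroup does not come from any inclusion \eqref{eq:AF} satisfying $(\HH_F)$.
\end{example}

\paragraph{Sharpness of the Exponent:} In the next two examples $\HH=L^2(0,1)$. Both satisfy $(\HH_S)$ with $L=0$, and $(\HH_{1/2})$.

\begin{example}[A trajectory that is not a mild solution]\label{ex:flip}
Let $C:=\{x:|x|\le1\text{ a.e.}\}$ and
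\[
S(t)x:=\{(1-2\cdot\mathbf 1_E)x:\ E\subset(0,1)\text{ measurable},\ |E|\le t\}.
\]
These sets are closed, by Fatou's lemma, and $\exc(S(t)x,\{x\})\le2\sqrt t$. We claim that $G=-N_C$, where $N_C$ is the normal cone. Since $y\in S(t)y$, we have $-N_C\subset G$.

Conversely, let $v\in Gx$. If $y\in C$ and $xy\ge0$ a.e., then changes of sign cannot bring $y$ closer to $x$. So \eqref{eq:gen} gives $\la v,y-x\ra\ge0$. For $z\in C$ and $s\in(0,1)$, take $y=x+s(z-x)\mathbf 1_{E_s}$ with $E_s:=\{x=0\}\cup\{|x|>2s\}$. Dividing by $s$ and letting $s\downarrow0$ gives $\la v,z-x\ra\ge0$, which proves the claim.

Thus $S$ has the same generator as the identity semigroup on $C$, and all mild solutions are constant. The trajectory $t\mapsto1-2\cdot\mathbf 1_{(0,t)}$ is not.
\end{example}

\begin{example}[A mild solution that is not a trajectory]\label{ex:shift}
Let $C=\HH$. Let $S(t)x$ consist of the functions $y$ with $|y(r)|=1$ for $r<t$ and $y(r)=x(r-t)$ for $r>t$. This is transport with a boundary input in $\{-1,1\}$, and $\diam S(t)x\le2\sqrt t$. If $x\in H^1(0,1)$ and $|x(0)|=1$, then the constant input $x(0)$ and Lemma \ref{lem:cluster} show that $-x'\in Gx$. Hence
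\[
x_0:=0,\qquad x_k(r):=\sum_{j=0}^{k-1}(-1)^{k-j}e^{-r/h}\frac{(r/h)^j}{j!}
\]
is an Euler sequence, since $x_k+hx_k'=x_{k-1}$ and $x_k(0)=(-1)^k$. The Poisson weights are unimodal in $j$, so the alternating sum is at most twice their maximum. Thus $|x_k(r)|\le c\min(1,\sqrt{h/r})$ and $\sup_k\|x_k\|\to0$. The zero curve is a mild solution, but $0\notin S(t)0$ for $t>0$.
\end{example}

\section{Conclusions}

A set-valued semigroup satisfying \eqref{eq:Lip} is the flow of a differential inclusion as soon as its trajectories branch at a rate $t^\alpha$ with $\alpha>1/2$, and this exponent cannot be lowered. At a linear branching rate, the one-sided Lipschitz condition is a consequence of \eqref{eq:Lip}.

Two questions are not settled here. The first is whether a branching rate $o(\sqrt t)$ is enough. The second is an intrinsic description of all the operators that occur as generators, which Corollary \ref{cor:bij} provides only for semigroups of finite speed.

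\appendix
\section{Appendix: Proof of Lemma \ref{lem:traj}}

By $(\HH_S)$, $\Haus(S(t+s)x,S(t)x)\le e^{Lt}\exc(S(s)x,\{x\})$. This gives the continuity in $t$. Comparison with $S(t)0$ shows that $1+\|z\|\le c(1+\|x\|)$ for $z\in S(t)x$ and $t\le1$. Iteration and $(\HH_\alpha)$ give the bounds in (T3) for all points of $S(t)x$. Property (T1) is clear. The set of all trajectories is closed, since each $S(t)$ has a closed graph.

Call \emph{chain} a finite sequence $x_i\in S(t_i-t_{i-1})x_{i-1}$, where $0=t_0<\dots<t_n$. By $(\HH_S)$.1 and $(\HH_S)$.3, a new time can be inserted into a chain while $x_0$ stays fixed and the other points move arbitrarily little. Insert one by one the points of a countable dense subset of $[0,t_n]$, with summable displacements. In the limit we obtain a bounded function $\xi$ on a dense set. It satisfies $\xi(t)\in S(t-s)\xi(s)$ there and passes arbitrarily close to the original chain.

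Fix $t>0$ and take $s<t$ close to $t$ in the dense set. For $r$ near $t$, the point $\xi(r)$ lies in $S(r-s)\xi(s)$. This set depends continuously on $r$ and has diameter $O((r-s)^\alpha)$. Letting $s\uparrow t$ shows that the oscillation of $\xi$ at $t$ vanishes. At $t=0$ the same follows from $(\HH_S)$.2. Hence $\xi$ extends to a trajectory on $[0,t_n]$. This proves the density statement, and concatenation gives trajectories on $[0,\infty)$. The same oscillation argument extends a trajectory from $[0,a)$ to $[0,a]$.

It remains to prove (T2). Let $\xi\in\Tr(x)$ and $y\in C$, and take a partition of $[0,1]$. By $(\HH_S)$.3 there is a chain, and therefore a trajectory $\eta$ issued from $y$, with $\|\eta(t_i)-\xi(t_i)\|<e^{Lt_i}(\|y-x\|+\eps/2)$ for all $i$. For $t\in[t_i,t_{i+1}]$,
\[
\|\eta(t)-\xi(t)\|\le e^{L(t-t_i)}\|\eta(t_i)-\xi(t_i)\|+\diam S(t-t_i)\xi(t_i).
\]
If the partition is fine, this gives (T2) on $[0,1]$. Repeat the construction on successive unit intervals with summable errors.\qed

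\begin{thebibliography}{99}
\bibitem{Be} Ph. B\'enilan, Solutions int\'egrales d'\'equations d'\'evolution dans un espace de Banach, \emph{C. R. Acad. Sci. Paris} 274 (1972), 47--50.
\bibitem{BER} W.-J. Beyn, E. Emmrich and J. Rieger, Semilinear parabolic differential inclusions with one-sided Lipschitz nonlinearities, arXiv:1710.10591.
\bibitem{BR} W.-J. Beyn and J. Rieger, The implicit Euler scheme for one-sided Lipschitz differential inclusions, \emph{Discrete Contin. Dyn. Syst. Ser. B} 14 (2010), 409--428.
\bibitem{Br} H. Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.
\bibitem{Ch} P. R. Chernoff, Note on product formulas for operator semigroups, \emph{J. Funct. Anal.} 2 (1968), 238--242.
\bibitem{CL} M. G. Crandall and T. M. Liggett, Generation of semi-groups of nonlinear transformations on general Banach spaces, \emph{Amer. J. Math.} 93 (1971), 265--298.
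\bibitem{CP} M. G. Crandall and A. Pazy, Semi-groups of nonlinear contractions and dissipative sets, \emph{J. Funct. Anal.} 3 (1969), 376--418.
\bibitem{DDK} Q. Din, T. Donchev and D. Kolev, Filippov--Pliss lemma and m-dissipative differential inclusions, \emph{J. Global Optim.} 56 (2013), 1707--1717.
\bibitem{DF} T. Donchev and E. Farkhi, Stability and Euler approximation of one-sided Lipschitz differential inclusions, \emph{SIAM J. Control Optim.} 36 (1998), 780--796.
\bibitem{Fr} H. Frankowska, Local controllability and infinitesimal generators of semigroups of set-valued maps, \emph{SIAM J. Control Optim.} 25 (1987), 412--432.
\bibitem{Ho} J. S. Howland, Stationary scattering theory for time-dependent Hamiltonians, \emph{Math. Ann.} 207 (1974), 315--335.
\bibitem{JNV} A. Jourani, D. Narv\'aez and E. Vilches, A Filippov theorem for Volterra sweeping processes with one-sided Lipschitz perturbation, arXiv:2609.14456.
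\bibitem{JT} A. Jourani and M. Torres-Valdebenito, Maximal monotone differential inclusions with Volterra and one-sided Lipschitz perturbations under nonlocal initial conditions and applications, arXiv:2609.27414.
\bibitem{Ke} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.
\bibitem{Ko} Y. K\=omura, Differentiability of nonlinear semigroups, \emph{J. Math. Soc. Japan} 21 (1969), 375--402.
\bibitem{Li} J.-L. Lions, \emph{Quelques m\'ethodes de r\'esolution des probl\`emes aux limites non lin\'eaires}, Dunod, 1969.
\bibitem{Na} S. B. Nadler, Jr., Multi-valued contraction mappings, \emph{Pacific J. Math.} 30 (1969), 475--488.
\bibitem{RW} J. Rieger and T. Weth, On the solvability of relaxed one-sided Lipschitz inclusions in Hilbert spaces, arXiv:1501.00380.
\bibitem{Ro} E. Roxin, On generalized dynamical systems defined by contingent equations, \emph{J. Differential Equations} 1 (1965), 188--205.
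\bibitem{Wo} P. R. Wolenski, The exponential formula for the reachable set of a Lipschitz differential inclusion, \emph{SIAM J. Control Optim.} 28 (1990), 1148--1161.
\end{thebibliography}

\end{document}
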